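# Capacities, Mediators, and the Best Equilibrium in Atomic Selfish Routing

Claude

*Autonomous unpublished manuscript*

When traffic is infinitely divisible, the worst-case inefficiency of the best equilibrium can be read off a single arc, and capacities do not affect it. We determine this inefficiency for indivisible users of unit size and every family of positive nondecreasing latency functions, with arcs of zero latency also allowed. The answer is a nondecreasing scale of single-arc parameters $\rho_t$, $0\le t\le1$. It is $\rho_0$ without capacities and $\rho_1$ with arbitrary capacities, and both bounds are tight in acyclic networks.

The intermediate values describe the limit of large capacities, when the benchmark leaves a fixed fraction of each capacity unused. An explicit rate function determines $t$ from the number of capacitated arcs per route. Here tightness is proved for general route sets, i.e., congestion games. In all three cases, a potential minimizer meets the bound, and in the worst case not even the best coarse correlated equilibrium beats it.

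*Key words:* selfish routing; price of stability; atomic congestion game; arc capacities; correlated equilibrium; potential function

---

**1. Introduction.** Since Wardrop (1952), traffic has been modeled as an equilibrium among users who each seek a fastest route. Roughgarden and Tardos (2002) and Roughgarden (2003) bounded the resulting loss of efficiency by a constant that depends only on the family of latency functions. Correa et al. (2004) added arc capacities. They found that some equilibria then become arbitrarily bad, whereas the minimizer of the potential of Beckmann et al. (1956) keeps the old guarantee, which is $4/3$ for affine latencies. If the family contains the constants, no other choice of equilibrium has a better guarantee. This matters for route guidance, since a guidance system can choose among equilibria but cannot force users to follow it.

These results assume divisible traffic. For indivisible users, the *worst* equilibrium is understood for all latency families in the absence of capacities. Roughgarden (2015) gave a single-arc formula and proved that it holds for every equilibrium concept from pure Nash to coarse correlated.

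Less is known about the *best* equilibrium, whose inefficiency Anshelevich et al. (2008) named the price of stability. Without capacities, it is $1+1/\sqrt3$ in affine congestion games (Christodoulou and Koutsoupias 2005, Caragiannis et al. 2011), and the lower bound covers correlated equilibria. Christodoulou and Gairing (2016) found the exact value for polynomials. In networks with one origin-destination pair, the divisible bound applies (Fotakis 2010). Linear programming yields upper bounds in further cases (Bilò 2018, Chandan et al. 2021). As Christodoulou et al. (2019) note, minimizing the potential is the one general technique available, and it has turned out to be tight in several classes of games. Capacities have been studied in atomic cost-sharing games, where latencies decrease (Feldman and Ron 2015).

We answer two questions for unit-size users and an arbitrary family $\mathcal L$ of positive nondecreasing latencies. The first is whether a mediator who sends private, correlated recommendations can guarantee more than the potential minimizer does. It cannot. The second is how much capacities cost. To answer it, we compare the potential minimizer with a random flow in which each user adopts a benchmark route with probability $p$. Without capacities, every $p\in[0,1]$ gives a valid comparison. We prove that the exact effect of capacities is to remove an initial interval $[0,t)$ of these comparisons.

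| Instances | Benchmark | Worst-case ratio | Affine latencies | Tight for |
|---|---|---|---|---|
| No capacities | system optimum | $\rho_0(\mathcal L)$ | $1+1/\sqrt3$ | acyclic networks |
| Capacities at least $c$, at most $e^{\gamma c}/c^2$ capacitated arcs per route, $c\to\infty$ | best flow using at most a fraction $\sigma<1$ of each capacity | $\rho_t(\mathcal L)$, where $I_\sigma(t)=\gamma$ | $\max\{1+\frac1{\sqrt3},\frac{4-2t}{3-2t}\}$ | general route sets |
| Arbitrary capacities | system optimum | $\rho_1(\mathcal L)$ | $2$ | acyclic networks |

The rate function $I_\sigma$ is defined in §3.3. Each ratio is the same for the potential minimizer, the best Nash equilibrium, and the best coarse correlated equilibrium. The upper bound in the last row is a standard argument, and the value in the first row was known for polynomial congestion games.

Our lower bounds make users abandon a good flow one after another, as in Christodoulou et al. (2019). Spreading a state of low potential from a boundary is an idea from contagion and global games (Morris 2000, Frankel et al. 2003) and from spatial coupling (Kudekar et al. 2011). Those arguments use monotone interactions, which congestion games lack. We use a telescoping sum over many interaction ranges instead. The logarithmic scale for capacities is familiar from randomized rounding (Raghavan and Thompson 1987).

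Section 2 sets up the model. Section 3 defines $\rho_t$ and proves the matching bounds, and §4 evaluates them. In §5, we transfer the uncapacitated lower bound to networks. Section 6 lists what remains open.

**2. The basic model.** An instance has a finite set $A$ of arcs and finitely many users. Each user has a nonempty set of *routes*, which are subsets of $A$. In a *network instance*, $A$ is the arc set of a directed graph, and the routes of a user are all the paths from her origin to her destination. A *flow* $f$ assigns one route to each user, and $f_a$ is the number of users on arc $a$. Arc $a$ has a capacity $c_a\in\{1,2,\dots\}\cup\{\infty\}$ and is *capacitated* if $c_a<\infty$. A flow is *feasible* if $f_a\le c_a$ for all $a$. We assume that such a flow exists.

Throughout, $\mathcal L$ is a nonempty family of nondecreasing functions $\ell:\{1,2,\dots\}\to(0,\infty)$. The latency $\ell_a$ of each arc belongs to $\mathcal L$ or is identically zero. No closure property of $\mathcal L$ is needed, and we read $0\cdot\ell(0)$ as $0$. A user's travel time is the sum of $\ell_a(f_a)$ over her route. The total travel time and the potential of Rosenthal (1973) are
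$$C(f)=\sum_{a}f_a\ell_a(f_a),\qquad \Phi(f)=\sum_a\Phi_{\ell_a}(f_a),\qquad\text{where }\Phi_\ell(v)=\sum_{j=1}^v\ell(j).$$
We interpolate $\Phi_\ell$ linearly, which makes it convex. If one user changes routes, her travel time and $\Phi$ change by the same amount. A *system optimum* minimizes $C$ over feasible flows, and a *potential minimizer* minimizes $\Phi$ over them.

A feasible flow is a *Nash equilibrium* if no user can gain by a change of route that preserves feasibility. Every potential minimizer is one. A *coarse correlated equilibrium* (Moulin and Vial 1978) is a distribution over feasible flows such that no user can lower her expected travel time by committing to a fixed route in advance. We charge $+\infty$ for a deviation that violates a capacity, which is the convention most favorable to a mediator. Nash equilibria are special cases. Without capacities, so are mixed Nash equilibria and correlated equilibria.

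It therefore suffices to prove upper bounds for potential minimizers and lower bounds for all coarse correlated equilibria. The simplest upper bound uses
$$\kappa(\mathcal L):=\sup_{\ell\in\mathcal L,\ v\ge1}\frac{v\ell(v)}{\Phi_\ell(v)}.$$
Upper bounds with an infinite constant are understood to be vacuous.

**Theorem 2.1** (the potential method; see Anshelevich et al. 2008). *If $f$ is a potential minimizer and $x$ is feasible, then $C(f)\le\kappa(\mathcal L)\,C(x)$.*

*Proof.* We have $C(f)\le\kappa\Phi(f)\le\kappa\Phi(x)\le\kappa C(x)$. □

**3. Instances with and without capacities.** We first show that Theorem 2.1 is the whole truth when capacities are unrestricted. We then determine how much better one can do when they are absent or large.

**3.1. Inefficiency of all equilibria.** In our examples, each user is either *fixed*, with one route, or *flexible*, with two routes labeled $0$ and $1$. The flexible users are numbered $1,\dots,N$, so a flow is a vector $s\in\{0,1\}^N$. We call such an instance a *cascade* if $\mathbf 0$ and $\mathbf 1$ are feasible and the following holds: in every feasible flow $s\ne\mathbf 0$, the first flexible user on route $1$ can feasibly switch to route $0$, and she strictly gains by doing so. A cascade without capacities is solvable by iterated elimination of strictly dominated routes.

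**Lemma 3.1.** *In a cascade, suppose that under some distribution over feasible flows no flexible user gains by committing to route $0$. Then the distribution is concentrated on $\mathbf 0$. In particular, $\mathbf 0$ is the only coarse correlated equilibrium.*

*Proof.* Otherwise, let $i$ be the least index with $\Pr(s_i=1)>0$. Committing to route $0$ changes nothing for user $i$ when $s_i=0$. When $s_i=1$, it is feasible and strictly better. □

**Theorem 3.2.** *For every $\rho<\kappa(\mathcal L)$, there is an acyclic network instance with capacities that is a cascade and satisfies $C(\mathbf 0)>\rho\,C(\mathbf 1)$.*

*Proof.* Choose $\ell$ and $v$ with $v\ell(v)>\rho\,\Phi_\ell(v)$, and let $Q$ be a large integer. There are $2v$ users, each with her own origin and destination. The network has three kinds of pieces:

- *gates* $0,\dots,2v$, which are arcs of latency zero and capacity one;
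- a *common path* of $Q$ arcs with latency $\ell$;
- a *private path* for each user $i$, made of arcs with latency $\ell$. It has one arc if $i$ is odd and $\lfloor Q\ell(j)/\ell(1)\rfloor+1$ arcs if $i=2j$.

Route $1$ of user $i$ traverses her private path and then gate $i$. Route $0$ traverses gate $i-1$ and then, if $i$ is even, the common path. We add only the zero-latency arcs needed to link up these routes. User $i$ can reach only gates $i-1$ and $i$, and the common path leads only from odd gates to even destinations. Hence she has no third path.

A flow is feasible exactly when $s_1\le\dots\le s_{2v}$. If $i$ is the first user on route $1$, then gate $i-1$ is empty. Switching reduces her travel time to $0$ if $i$ is odd, and to $Q\ell(j)$ if $i=2j$. So the instance is a cascade. Finally, $C(\mathbf 0)=Qv\ell(v)$ and $C(\mathbf 1)\le Q\Phi_\ell(v)+2v\ell(1)$. □

Large capacities alone do not help, because we can give each gate capacity $c$ and add $c-1$ fixed users to it. This is why the benchmark in §3.3 leaves some capacity unused.

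**3.2. The parameter $\rho_t(\mathcal L)$.** A *triple* $(\ell,v,x)$ consists of $\ell\in\mathcal L$ and integers $v,x\ge0$. Let $X^p_{v,x}$ be the sum of independent binomial variables $\mathrm{Bin}(v,1-p)$ and $\mathrm{Bin}(x,p)$, and put
$$\psi_{\ell,v,x}(p):=\frac{\mathbb E\,\Phi_\ell(X^p_{v,x})-\Phi_\ell(v)}{p}.$$
This is a polynomial in $p$. Its values
$$\psi_{\ell,v,x}(0)=x\ell(v+1)-v\ell(v),\qquad \psi_{\ell,v,x}(1)=\Phi_\ell(x)-\Phi_\ell(v)\tag{3.1}$$
are the usual terms of the Nash inequality and the potential inequality.

**Definition 3.3.** For $t\in[0,1]$, a *$(t,\rho)$-certificate* is a finite nonnegative Borel measure $\mu$ on $[t,1]$ such that
$$v\ell(v)+\int\psi_{\ell,v,x}\,d\mu\le\rho\,x\ell(x)\qquad\text{for all triples }(\ell,v,x).\tag{3.2}$$
Let $\rho_t(\mathcal L)$ be the infimum of the $\rho$ that have such a certificate, and $\infty$ if there is none.

The triple $(\ell,0,1)$ has $\psi\equiv\ell(1)$. Hence the total mass of any certificate satisfies
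$$|\mu|\le\rho.\tag{3.3}$$
The parameter of Correa et al. (2004), restricted to integer loads, is
$$\beta:=\sup_{\ell\in\mathcal L,\ 1\le x\le v}\frac{x(\ell(v)-\ell(x))}{v\ell(v)}.$$
We write $\alpha:=(1-\beta)^{-1}$.

**Lemma 3.4.** *The function $t\mapsto\rho_t$ is nondecreasing, and $\alpha\le\rho_0\le\rho_1=\kappa\le2\alpha^2$.*

*Proof.* Monotonicity is immediate. For $1\le x\le v$, convexity gives $\psi_{\ell,v,x}\ge-(v-x)\ell(v)$. Together with (3.2) and (3.3), this yields $v\ell(v)\le\rho\,[x\ell(x)+(v-x)\ell(v)]$. Thus $\rho_0\ge\alpha$.

If $\kappa<\infty$, an atom of mass $\kappa$ at $1$ is a $(1,\kappa)$-certificate. Conversely, the triples $(\ell,v,0)$ force $|\mu|\ge\kappa$ in every $(1,\rho)$-certificate. Hence $\rho_1=\kappa$.

Finally, for $1\le x\le v$ we have $\ell(x)\ge\ell(v)(1-\beta v/x)^+\ge\ell(v)(x/v-\beta)^+$. Summing over $x$ gives $\Phi_\ell(v)\ge v\ell(v)(1-\beta)^2/2$. □

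A *$(t,\rho)$-obstruction* is a finite list $T$ of triples, with repetitions allowed, such that
$$\Psi:=\sum_T\psi_{\ell,v,x}>0\ \text{ on }[t,1]\qquad\text{and}\qquad\sum_Tv\ell(v)>\rho\sum_Tx\ell(x).$$

**Lemma 3.5.** *If $0<\rho<\rho_t(\mathcal L)$, then a $(t,\rho)$-obstruction exists.*

*Proof.* Consider pairs consisting of a continuous function on $[t,1]$ and a real number, with the supremum norm. Let $\mathcal K$ be the convex cone generated by the pairs $(\psi_{\ell,v,x},\,v\ell(v)-\rho x\ell(x))$. Let $\mathcal U$ be the open cone of pairs whose two components are strictly positive. If the cones meet, we can make the coefficients rational and clear denominators, which gives an obstruction.

Otherwise, the Hahn–Banach and Riesz theorems give a nonzero pair $(\mu,\theta)$, a signed measure and a real number, that is positive on $\mathcal U$ and nonpositive on $\mathcal K$. The first property implies $\mu\ge0$ and $\theta\ge0$. The triple $(\ell,0,1)$ gives $|\mu|\le\theta\rho$, so $\theta>0$. Then $\mu/\theta$ is a $(t,\rho)$-certificate, a contradiction. □

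**3.3. The efficiency of potential minimizers.** Fix $\sigma\in(0,1)$. For $q,p\in(0,1)$, define
$$J_\sigma(q,p):=-\ln\min_{\zeta\ge1}\,(1-q+q\zeta)^\sigma(1-p+p/\zeta),\qquad I_\sigma(p):=J_\sigma(p,p).$$
The product tends to infinity with $\zeta$, locally uniformly in $(q,p)$, so $J_\sigma$ is continuous.

For $q=p$, the logarithm of the product is strictly convex in $\ln\zeta$ and decreasing at $\zeta=1$. Its unique minimizer $\zeta>1$ satisfies $\sigma\zeta/(1-p+p\zeta)=1/(p+(1-p)\zeta)$. The envelope theorem then gives
$$I_\sigma'(p)=\frac{\sigma(\zeta-1)^2}{1-p+p\zeta}>0.$$
Moreover, $0<I_\sigma(p)\le-\ln(1-p)$, and the choice $\zeta=1/(1-p)$ shows that $I_\sigma(p)\to\infty$ as $p\to1$. Thus $I_\sigma$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$.

A *$(c,\gamma)$-instance* is one in which all capacities are at least $c$ and every route contains at most $e^{\gamma c}/c^2$ capacitated arcs. The numbers of users and arcs are unrestricted.

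**Theorem 3.6.**

(a) *In an instance without capacities, every potential minimizer $f$ satisfies $C(f)\le\rho_0(\mathcal L)\,C(x)$ for all flows $x$.*

(b) *Let $\sigma,t\in(0,1)$, $\gamma=I_\sigma(t)$, and $\rho>\rho_t(\mathcal L)$. For all sufficiently large $c$, every potential minimizer $f$ of every $(c,\gamma)$-instance satisfies $C(f)\le\rho\,C(x)$ for all flows $x$ with $x_a\le\sigma c_a$ for every arc $a$.*

For part (b), we use the Lovász Local Lemma in the following form (see Haeupler et al. 2011). Let finitely many events $B_a$ be determined by independent random variables. Suppose that numbers $\lambda_a\in(0,1)$ satisfy $\Pr(B_a)\le\lambda_a\prod_b(1-\lambda_b)$, where $b$ ranges over the other events that share a variable with $B_a$. Then with positive probability no $B_a$ occurs, and every event $E$ determined by the variables satisfies
$$\Pr(E\mid\text{no }B_a\text{ occurs})\le\Pr(E)\prod_b(1-\lambda_b)^{-1},\tag{3.4}$$
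where $b$ ranges over the events that share a variable with $E$.

*Proof of Theorem 3.6.* Let $y$ be the random flow in which each user independently takes her route in $x$ with probability $p$, and her route in $f$ otherwise. Write $X_a:=X^p_{f_a,x_a}$. A user whose two routes both contain $a$ contributes $1$ to $y_a$. In $X_a$, this constant is replaced by an independent variable of mean $1$. Jensen's inequality therefore gives
$$\mathbb E\,g(y_a)\le\mathbb E\,g(X_a)\qquad\text{for all convex }g.\tag{3.5}$$
Put $S(p):=\sum_a\mathbb E\,\Phi_{\ell_a}(X_a)$, so that $\sum_a\psi_{\ell_a,f_a,x_a}(p)=(S(p)-\Phi(f))/p$. Arcs of zero latency contribute nothing to these sums.

(a) The flow $y$ is always feasible, so $\Phi(f)\le\mathbb E\,\Phi(y)\le S(p)$. Hence $\sum_a\psi_{\ell_a,f_a,x_a}\ge0$ on $(0,1]$, and by continuity on $[0,1]$. Summing (3.2) over the arcs gives $C(f)\le\rho\,C(x)$ for every $(0,\rho)$-certificate.

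(b) Let $p\in[t,1]$. All estimates below are uniform in $p$ and in the instance. Since $\rho_t<\infty$, Lemma 3.4 gives $\kappa<\infty$.

*Conditioning on feasibility.* For a capacitated arc $a$, let $B_a$ be the event $y_a>c_a$. For $\zeta\ge1$, inequality (3.5) and the bounds $f_a\le c_a$ and $x_a\le\sigma c_a$ give
$$\Pr(B_a)\le\zeta^{-c_a}\,\mathbb E\,\zeta^{X_a}\le\big[(1-p+p/\zeta)(1-p+p\zeta)^\sigma\big]^{c_a}.$$
As $I_\sigma$ is increasing, $\Pr(B_a)\le e^{-\gamma c_a}$. This also holds for $p=1$, when $B_a$ has probability zero.

Let $\Lambda:=e^{\gamma c}/c^2$. Event $B_a$ depends on at most $2c_a$ users, and each user affects at most $2\Lambda$ events. Put $\lambda_a:=e^{-(\gamma-1/c)c_a}$. For large $c$, we have $\lambda_a\le\lambda:=e^{1-\gamma c}\le\frac12$ and
$$(1-\lambda)^{2\Lambda}\ge e^{-4\Lambda\lambda}\ge e^{-1/(2c)}.$$
Hence $\lambda_a(1-\lambda)^{4c_a\Lambda}\ge e^{-\gamma c_a}$, and the Local Lemma applies. Let $\Pr'$ and $\mathbb E'$ denote probability and expectation given that $y$ is feasible. By (3.4),
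$$\Pr{}'(E)\le(1+1/c)^{j}\Pr(E)\qquad\text{if $E$ depends on at most $j$ users}.\tag{3.6}$$

*Lightly used arcs.* Consider an arc $a$ with latency $\ell\in\mathcal L$, and let $n:=f_a+x_a$. If $n\le\sqrt c$, then (3.6) and (3.5) give
$$\mathbb E'\,\Phi_\ell(y_a)\le e^{1/\sqrt c}\,\mathbb E\,\Phi_\ell(X_a).$$

*Heavily used arcs.* Suppose $n>\sqrt c$, where $c$ is so large that $\sqrt c\ge4\kappa$. The load $y_a$ is a sum of at most $n$ indicators $\xi_i$, one per user. Let $\pi_i:=\mathbb E\,\xi_i$ and $\bar y:=\sum_i\pi_i=\mathbb E X_a$. By (3.6), we have $\mathbb E'\xi_i\ge\pi_i-1/c$, and $\mathbb E'\xi_i\xi_j\le\pi_i\pi_j+3/c$ for $i\ne j$. Therefore
$$\mathbb E'(y_a-\bar y)^2\le n+5n^2/c\le6n^2/\sqrt c.$$
The convex function $\Phi_\ell$ has slope at most $\ell(n)$ on $[0,n]$, so
$$\mathbb E'\,\Phi_\ell(y_a)\le\Phi_\ell(\bar y)+\ell(n)\,\mathbb E'|y_a-\bar y|\le\mathbb E\,\Phi_\ell(X_a)+3c^{-1/4}\,n\ell(n).$$
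To bound the last term, let $w:=\max\{f_a,x_a\}\ge2\kappa$. For $j>w$, we have $\Phi_\ell(j-1)\ge(1-\kappa/j)\Phi_\ell(j)\ge e^{-2\kappa/w}\Phi_\ell(j)$. Hence
$$n\ell(n)\le\kappa\,\Phi_\ell(2w)\le\kappa e^{2\kappa}\Phi_\ell(w)\le\kappa e^{2\kappa}\big(f_a\ell(f_a)+x_a\ell(x_a)\big).$$

*Summation.* Since $f$ minimizes $\Phi$ over feasible flows,
$$\Phi(f)\le\mathbb E'\,\Phi(y)\le e^{1/\sqrt c}S(p)+3\kappa e^{2\kappa}c^{-1/4}\big(C(f)+C(x)\big).$$
Using $\Phi(f)\le C(f)$, we obtain $S(p)-\Phi(f)\ge-\varepsilon_c\,(C(f)+C(x))$, where $\varepsilon_c:=c^{-1/2}+3\kappa e^{2\kappa}c^{-1/4}$. Take a $(t,\rho')$-certificate with $\rho'<\rho$. Summing (3.2) over the arcs and using (3.3) gives
$$C(f)-\frac{\rho'\varepsilon_c}{t}\big(C(f)+C(x)\big)\le\rho'\,C(x).$$
The claim follows because $\varepsilon_c\to0$. □

**3.4. Tightness of the bounds.** An obstruction only says that a costly flow has lower potential than certain mixtures. It does not exclude other, cheaper equilibria. The next lemma is the tool that removes them.

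**Lemma 3.7.** *Let $T$ be a $(t,\rho)$-obstruction with $\rho>0$. There is an integer $K$ such that, for all sufficiently large $n$, some instance without capacities has $N=Kn$ flexible users, each with two disjoint routes, and satisfies the following.*

(i) *$C(\mathbf 0)>\rho\,C(\mathbf 1)$.*

(ii) *Let $i$ be the first flexible user on route $1$ in a flow $s\neq\mathbf 0$. Put $s_j:=1$ for $j>N$, and $h_u:=s_i+\dots+s_{i+u-1}$. If $h_u\ge tu$ for all $u\ge n$, then user $i$ strictly gains by switching to route $0$.*

*Proof. The gadget.* For each triple $(\ell,v,x)$ in $T$, take an arc of latency $\ell$ with $v$ *slots* of type $0$ and $x$ slots of type $1$. Let $k$ be the total number of slots. Given $z\in\{0,1\}^k$, a slot puts one unit of load on its arc if its coordinate equals its type. Let $\Gamma(z)$ be the resulting potential minus the potential at $z=0$.

Write $\Gamma$ as a multilinear polynomial, and let $b_j$ be the sum of its coefficients of degree $j$. Taking expectations over independent coordinates of mean $p$ gives
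$$p\,\Psi(p)=\sum_{j=1}^kb_jp^j.$$

Suppose that the slots are filled by sampling without replacement from $L\ge k$ bits, of which $h$ are ones. With $(h)_j$ denoting the falling factorial, the mean of $\Gamma$ is
$$F_L(h):=\sum_{j=1}^kb_j\frac{(h)_j}{(L)_j}.$$
Choose $\delta>0$ with $\Psi\ge2\delta$ on $[t,1]$, and let $B:=\delta+\max_{[0,1]}|\Psi|$. Each factor $(h-r)/(L-r)$ differs from $h/L$ by at most $r/(L-r)$. Hence, for large $n$,
$$\Big|\frac LhF_L(h)-\Psi\Big(\frac hL\Big)\Big|\le\delta\qquad\text{for all }L\ge n,\ 1\le h\le L.\tag{3.7}$$
In particular, $|F_L(h)|/h\le B/L$.

Sampling from $L+1$ bits is the same as discarding a random bit and sampling from the rest. Thus $F_{L+1}(h)=\frac h{L+1}F_L(h-1)+(1-\frac h{L+1})F_L(h)$ for $1\le h\le L$. Equivalently,
$$\frac{F_L(h)-F_L(h-1)}{L+1}=\frac{F_L(h)-F_{L+1}(h)}{h}.\tag{3.8}$$

*The instance.* Fix an integer $K_1$ with $\delta\ln K_1>2B$. Put $m:=K_1n$ and $N:=K_2m$, where $K_2$ is chosen below. A *window* is an interval of integers that meets $\{1,\dots,N\}$ and has between $n$ and $m$ elements. The users are the integers that lie in some window.

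For each window of length $L$ and each injection of the slots into it, create $Q/((L+1)(L)_k)$ fresh copies of the gadget. Here $Q$ is a positive integer that makes all these numbers integral. A window of length $L$ thus carries $Q/(L+1)$ copies in total.

Route $0$ of a user consists of the arcs on which she fills a slot of type $0$, and route $1$ is defined likewise. The two routes are disjoint, since she fills at most one slot per copy. Users $j\le0$ are fixed to route $0$, and users $j>N$ to route $1$.

*Property* (i). A copy whose window lies within $\{1,\dots,N\}$ contributes $g:=\sum_T(v\ell(v)-\rho x\ell(x))>0$ to $C(\mathbf 0)-\rho\,C(\mathbf 1)$. Any other copy contributes at least $-\rho\bar C$, where $\bar C$ is the largest possible cost of the gadget. For each length, there are at least $N-m$ windows of the first kind and at most $2m$ of the second. So (i) holds once $(K_2-1)g>2\rho\bar C$. The integer $K:=K_1K_2$ does not depend on $n$.

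*Property* (ii). Consider the windows that contain $i$ and end at $i+u-1$, where $1\le u\le m$. There is one of each length $L$ with $\max\{u,n\}\le L\le m$. All users before $i$ are on route $0$, so each of these windows contains exactly $h_u\ge1$ users on route $1$.

The gain $G$ of user $i$ equals the drop in potential. By (3.8), the sum over $L$ telescopes:
$$\frac GQ=\sum_{u=1}^m\ \sum_{L=\max\{u,n\}}^m\frac{F_L(h_u)-F_L(h_u-1)}{L+1}=\sum_{u=1}^m\frac{F_{\max\{u,n\}}(h_u)}{h_u}-\sum_{u=1}^m\frac{F_{m+1}(h_u)}{h_u}.$$
The last sum is at most $B$. In the sum before it, the terms with $u<n$ total at least $-B$. Each term with $u\ge n$ is at least $\delta/u$, by (3.7) and $h_u/u\ge t$. Therefore $G/Q\ge\delta\ln K_1-2B>0$. □

**Theorem 3.8.** *For $0<\rho<\rho_0(\mathcal L)$, there is a cascade without capacities that satisfies $C(\mathbf 0)>\rho\,C(\mathbf 1)$. The two routes of each flexible user are disjoint.*

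*Proof.* Apply Lemmas 3.5 and 3.7 with $t=0$. The condition on $h_u$ then always holds. □

For $t>0$, we need capacities that exclude the flows in which few users after $i$ are on route $1$. The next lemma shows that an exponent just above $I_\sigma$ allows enough constraints to do this.

**Lemma 3.9.** *Let $\sigma,t'\in(0,1)$ and $\gamma'>I_\sigma(t')$. There is an integer $R$ such that the following holds for all sufficiently large integers $c$. Let $V_1,V_2,\dots$ be finitely many disjoint blocks of $c^2$ elements each. For each two consecutive blocks, one can choose $\lceil2c^2e^{\gamma'c}\rceil$ pairs $(U,W)$ with*
$$U\subseteq V_j,\quad|U|=\lfloor\sigma c\rfloor,\qquad W\subseteq V_{j+1},\quad|W|=c,$$
*that have this property. Suppose that the elements are labeled $0$ or $1$ so that no chosen pair has more ones in $U$ than in $W$. If $V_j$ contains a one, then every block from $V_{j+R}$ on contains at least $t'c^2$ ones.*

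*Proof.* Choose $q_1\in(0,t')$ with $-\ln(1-q_1)<\gamma'$. The function $J_\sigma$ is uniformly continuous on $[q_1,t']^2$ and at most $I_\sigma(t')$ on the diagonal. So there are $q_1<q_2<\dots<q_R=t'$ with $J_\sigma(q_r,q_{r+1})<\gamma'$ for $1\le r<R$. Put $\theta_0:=1$ and $\theta_r:=\lceil q_rc^2\rceil$ for $r\ge1$.

Call a labeling of $V_j\cup V_{j+1}$ *bad* if, for some $0\le r<R$, it has at least $\theta_r$ ones in $V_j$ and at most $\theta_{r+1}$ ones in $V_{j+1}$. A pair *rejects* a labeling if $U$ has more ones than $W$. We claim that, for large $c$, a uniformly random pair rejects a given bad labeling with probability at least $e^{-\gamma'c}$. By monotonicity, we may assume that the numbers of ones are exactly $\theta_r$ and $\theta_{r+1}$.

Draw at most $c$ elements without replacement from a block with $\lceil qc^2\rceil$ ones. Given the earlier draws, each draw is a one with probability at least $q-1/c$ and a zero with probability at least $1-q-1/c$. For fixed $q\in(0,1)$ and large $c$, every sequence of labels therefore has at least a constant times its probability under independent draws of mean $q$.

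For $r=0$, the pair rejects if $U$ contains the single one and $W$ contains no ones. This has probability at least a constant times $(\lfloor\sigma c\rfloor/c^2)(1-q_1)^c$, which exceeds $e^{-\gamma'c}$ for large $c$.

For $r\ge1$, we use the standard large-deviation estimate for independent binomials with $q,p\in(0,1)$:
$$\lim_{c\to\infty}\frac1c\ln\Pr\big(\mathrm{Bin}(\lfloor\sigma c\rfloor,q)>\mathrm{Bin}(c,p)\big)=-J_\sigma(q,p).$$
It follows from the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6). Indeed, the limiting logarithmic moment generating function of the difference is $\sigma\ln(1-q+qe^\lambda)+\ln(1-p+pe^{-\lambda})$. This function is finite and smooth, and its conjugate is continuous at $0$. Since $J_\sigma(q_r,q_{r+1})<\gamma'$, the claim is proved.

Now choose the pairs independently at random. The probability that some bad labeling is rejected by none of them is at most $4^{c^2}e^{-2c^2}<1$. So we can choose pairs that reject every bad labeling. In a labeling that no pair rejects, at least $\theta_r$ ones in a block force more than $\theta_{r+1}$ in the next. After $R$ steps, the count is at least $\theta_R$. It stays at that level because $\theta_R\ge\theta_{R-1}$. □

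**Theorem 3.10.** *Let $\sigma,t\in(0,1)$, $\gamma=I_\sigma(t)$, and $0<\rho<\rho_t(\mathcal L)$. For all sufficiently large integers $c$, there is a $(c,\gamma)$-instance, with general route sets, that is a cascade and satisfies $C(\mathbf 0)>\rho\,C(\mathbf 1)$. The flow $\mathbf 1$ uses at most a fraction $\sigma$ of each capacity.*

*Proof.* Take a $(t,\rho)$-obstruction from Lemma 3.5. By continuity, it is also a $(t'',\rho)$-obstruction for some $t''\in(0,t)$. Choose $t'\in(t'',t)$ and $\gamma'\in(I_\sigma(t'),\gamma)$, and let $R$ be given by Lemma 3.9. Fix a positive integer $n_1$ with $t'(1-(R+1)/n_1)\ge t''$.

Apply Lemma 3.7 with $t''$ and $n:=n_1c^2$. Split the flexible users into $Kn_1$ consecutive blocks of size $c^2$. For each pair $(U,W)$ from Lemma 3.9, add an arc of latency zero and capacity $c$. Put it in route $1$ of the users in $U$ and in route $0$ of the users in $W$. Travel times do not change. There are $O(c^2e^{\gamma'c})$ capacitated arcs in total, so this is a $(c,\gamma)$-instance for large $c$.

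The load of the arc for $(U,W)$ is
$$c+\sum_{j\in U}s_j-\sum_{j\in W}s_j.$$
Hence a flow is feasible exactly when no pair has more ones in $U$ than in $W$. The load is $c$ under $\mathbf 0$ and $\lfloor\sigma c\rfloor$ under $\mathbf 1$.

Let $s\ne\mathbf 0$ be feasible, and let $i$ be its first flexible user on route $1$. Among capacitated arcs, her switch adds load only to those with $i\in W$. For these arcs, all users in $U$ precede $i$ and are on route $0$. So the switch is feasible.

It remains to check that she gains. From $\{i,\dots,i+u-1\}$, discard the users in the block of $i$, in the next $R-1$ blocks, and in a final incomplete block. At most $(R+1)c^2$ users are discarded. The rest lie in complete blocks with density of ones at least $t'$, or lie beyond $N$, where all labels are $1$. Thus
$$h_u\ge t'\big(u-(R+1)c^2\big)\ge t''u\qquad\text{for }u\ge n,$$
and Lemma 3.7(ii) applies. □

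Theorems 3.6(b) and 3.10, together with Lemma 3.1, prove the middle row of the table in §1. Theorems 2.1 and 3.2 and Lemma 3.4 prove the last row. Theorems 3.6(a) and 3.8 prove the first row for general route sets.

**4. Computing $\rho_t(\mathcal L)$.** For polynomials of degree at most $d$ with nonnegative coefficients, $\rho_1=\kappa=d+1$. By Theorems 3.6(a) and 3.8, $\rho_0$ is the constant computed by Christodoulou and Gairing (2016). For affine latencies, we can give the whole scale.

**Corollary 4.1.** *If $\mathcal L$ consists of the nonzero affine functions with nonnegative coefficients, then*
$$\rho_t(\mathcal L)=\max\Big\{1+\frac1{\sqrt3},\ \frac{4-2t}{3-2t}\Big\}.$$

*Proof.* The two expressions agree at $t^*:=(3-\sqrt3)/2$. Let $t\ge t^*$, and put
$$\rho:=\frac{4-2t}{3-2t},\qquad\lambda:=\frac{1-t}{2-t}\le2-\sqrt3.$$
We check that an atom of mass $\rho$ at $t$ is a certificate. Condition (3.2) is linear in $\ell$, and for $\ell\equiv1$ it reads $v+\rho(x-v)\le\rho x$, which is true.

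For $\ell(j)=j$, the polynomial $\psi$ is affine in $p$ and hence determined by (3.1). With $y:=x-\lambda v$, expansion gives
$$x^2-\frac{v^2}\rho-\psi_{\ell,v,x}(t)=\Big(1-\frac t2\Big)\big[y^2-y+(1-3\lambda)v\big].$$
As $1-3\lambda>1/8$, the bracket is nonnegative if $v\ge2$ or $y\notin(0,1)$. The only remaining case is $v=x=1$, where it equals $\lambda^2-4\lambda+1\ge0$.

Conversely, take any $(t,\rho')$-certificate. Let $\ell(j)=j$, $v\to\infty$, and $x/v\to\lambda$. Then $\psi(p)/v^2\to-(1-\lambda)+p(1-\lambda)^2/2$ uniformly in $p$. This limit is negative and increasing in $p$, so (3.2) and (3.3) give
$$1\le\rho'\Big[\lambda^2+(1-\lambda)-\frac t2(1-\lambda)^2\Big]=\frac{\rho'}{\rho}.$$
This settles $t\ge t^*$.

For $t<t^*$, monotonicity gives $\rho_0\le\rho_t\le1+1/\sqrt3$. Christodoulou and Koutsoupias (2005) constructed affine congestion games whose price of stability tends to $1+1/\sqrt3$. By Theorem 3.6(a), $\rho_0$ is at least this value. □

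For example, $I_{1/2}(t^*)\approx0.1445$. Suppose that the benchmark uses at most half of each capacity and that routes have at most $\Lambda$ capacitated arcs, with $\Lambda\to\infty$. If all capacities are at least $b\ln\Lambda$, the affine guarantee tends to its uncapacitated value for constants $b$ above $1/I_{1/2}(t^*)\approx6.9$. Below that threshold, the guarantee for general route sets is strictly worse, and it tends to $2$ as $b\to0$.

**5. Networks without capacities.** The instance of Theorem 3.8 cannot simply be drawn as a network, because users could then follow parts of one another's routes. We remove these shortcuts by random sampling and deletion, following Erdős (1959).

**Theorem 5.1.** *For $0<\rho<\rho_0(\mathcal L)$, there is an acyclic network instance without capacities in which every coarse correlated equilibrium has expected total travel time greater than $\rho$ times that of the system optimum.*

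*Proof.* Start from the cascade of Theorem 3.8, with arc set $A$ and flexible users $1,\dots,N$. For $z\in\{0,1\}^N$, let $g_0(a,z)$ be the total travel time on arc $a$. For $i\ge1$, let $g_i(a,z)$ be the drop in the potential of arc $a$ when $z_i$ is reset to $0$. Put $G_i(z):=\sum_ag_i(a,z)$. Then $G_0=C$, and $G_i$ is the gain of user $i$ from taking route $0$.

There is an $\eta>0$ such that every distribution on $\{0,1\}^N$ satisfies
$$\mathbb E\,G_i\le\eta\ \text{ for all }i\ge1\quad\Longrightarrow\quad\mathbb E\,G_0-\eta>\rho\,(C(\mathbf 1)+\eta).\tag{5.1}$$
Otherwise, a limit of counterexamples as $\eta\to0$ would have $\mathbb E\,G_i\le0$ for all $i\ge1$ and $\mathbb E\,C\le\rho\,C(\mathbf 1)$. This contradicts Lemma 3.1.

*Sampling.* Replace each flexible user by $n$ *clones*. Draw $Dn$ independent *samples*, numbered $1,\dots,Dn$. Each consists of a uniformly random arc $a\in A$ and an independent, uniformly random clone of each flexible user. The sample becomes a new arc with the latency and the fixed load of $a$. If $a$ lies on a route of user $i$, the new arc lies on the corresponding route of the chosen clone of $i$. We then say that the sample *involves* that clone.

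Fix a flow $s$ of the clones. Each sample sees a vector $z\in\{0,1\}^N$, given by the routes of its chosen clones. This vector is independent of $a$ and has a product distribution $\pi_s$. The functions $g_i$ are bounded, so Hoeffding's inequality shows that
$$\Big|\frac{|A|}{Dn}\sum_{\text{samples}}g_i(a,z)-\mathbb E_{\pi_s}G_i\Big|\le\frac\eta2\tag{5.2}$$
fails with probability at most $2e^{-\omega Dn}$, where $\omega>0$ is independent of $D$, $n$, and $s$. Fix an integer $D>N/\omega$. By a union bound, with probability tending to $1$ as $n\to\infty$, (5.2) holds for all $2^{Nn}$ flows $s$ and all $i=0,\dots,N$.

*Deletion.* A *shortcut* consists of samples $r_1<\dots<r_h$ and distinct clones $u_1,\dots,u_h$, with $h\ge2$, such that $r_j$ involves both $u_j$ and $u_{j+1}$. Here $u_{h+1}:=u_1$. A sample involves two given distinct clones with probability at most $n^{-2}$. So the expected number of shortcuts is at most
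$$\sum_{h\ge2}\binom{Dn}h(Nn)^hn^{-2h}\le e^{DN}.$$
For large $n$, some outcome therefore satisfies all the inequalities (5.2) and has at most $2e^{DN}$ shortcuts. Delete one sample from each shortcut. The number of deletions is bounded independently of $n$, so for large $n$ the surviving samples satisfy (5.2) with $\eta$ in place of $\eta/2$.

*The network.* Give each surviving sample its own tail and head. Realize its fixed load by users who travel from that tail to that head. Give each clone her own origin and destination. For each of her two routes, link her origin, the route's samples in increasing order, and her destination by zero-latency arcs. We say that she *owns* these arcs. The network is acyclic, and each fixed user has one path.

Consider a path from the origin to the destination of clone $u$. Its first and last arcs are owned by $u$. Suppose that the owner changes along the path. Each change occurs at a sample that involves both the old and the new owner, and these samples appear in increasing order. A shortest stretch over which the owner leaves some clone and returns to her would be a shortcut, and none survives. So $u$ owns all linking arcs on the path. Since her two routes have no sample in common, the path is one of them.

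*Equilibria.* For a flow $s$ in this network, the sum of $g_0$ over the surviving samples is its total travel time. The sum of $g_i$ is the total, over all clones of $i$, of their individual gains from taking route $0$. In a coarse correlated equilibrium, this total has nonpositive expectation.

Draw $s$ from such an equilibrium, and then draw $z$ from $\pi_s$. By (5.2), with error $\eta$, we have $\mathbb E\,G_i(z)\le\eta$ for all $i\ge1$. After scaling by $|A|/(Dn)$, the equilibrium costs at least $\mathbb E\,G_0(z)-\eta$, while the flow with all clones on route $1$ costs at most $C(\mathbf 1)+\eta$. Now (5.1) completes the proof. □

**6. Conclusion.** Two features of the theory of Correa et al. (2004) carry over to indivisible users of unit size. A single-arc parameter gives the exact guarantee for every family of positive nondecreasing latencies, and minimizing the potential is an optimal way to select an equilibrium in the worst case. The second statement holds even against mediators, although they may help on particular instances. Independence from capacities does not carry over. It is replaced by the scale $\rho_t$, which stays between $\alpha$ and $2\alpha^2$.

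Our lower-bound instances are large, and we have not tried to minimize their size. We have also not treated users of different weights. The main question left open is whether $\rho_t$ is tight in networks for $0<t<1$. The upper bound holds there, but the sampling argument of §5 does not preserve hard constraints.
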